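# THE BEST BASIS FOR A GIVEN NUMBER OF PATHS: A SHARP WORST-CASE THRESHOLD FOR AMERICAN OPTION REGRESSION IN BROWNIAN MODELS

Claude

*Autonomous unpublished manuscript*

Glasserman and Yu showed that polynomial regression in American option pricing can require exponentially many paths, and they asked whether polynomials are to blame. We answer this question for their single-period problem and their criterion, the worst-case mean square error of the coefficients. Let the state be a one-dimensional Brownian or geometric Brownian motion, and regress a payoff at time $t_2=\rho t_1$ on the state at time $t_1$. We optimize over all square-integrable bases and all estimators that are linear in the simulated payoffs, with weights known at $t_1$. The largest number of basis functions that $N$ paths can support is then asymptotic to $\log N/c^*_\rho$, where $c^*_\rho=2\operatorname{arccosh}((1+\sqrt\rho)/2)$. Below this threshold, a weighted regression on damped Hermite polynomials converges. Above it, no basis and no such estimator does asymptotically better than returning zero. With an orthonormal basis and the unweighted estimator of Glasserman and Yu, we attain the exponent $\operatorname{arccosh}\rho$. Both exponents behave like $\sqrt{2(\rho-1)}$ as $\rho\downarrow1$, whereas the exponent for Hermite polynomials tends to $2\log3$. In any fixed dimension $d$, the threshold has order $(\log N)^d$.

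*AMS subject classifications.* Primary 60G40, 65C05; secondary 31A15, 62C20.

*Key words and phrases.* Optimal stopping, Monte Carlo methods, regression, optimal basis, equilibrium measure.

## 1. Introduction

The holder of an American option must repeatedly compare the payoff from exercising with the value of waiting, which is a conditional expectation. The methods of Carrière [3], Longstaff and Schwartz [15] and Tsitsiklis and Van Roy [19] estimate this expectation by regression on simulated paths. Clément, Lamberton and Protter [4] proved convergence of the Longstaff–Schwartz method for a fixed set of basis functions. Removing the approximation error requires a growing basis, so one wants to know how large a basis a given number of paths can support.

Glasserman and Yu [9] studied this problem for polynomials of degree $K$. For Brownian motion at dates $t_1$ and $t_2=\rho t_1$, their worst-case mean square error passes from zero to infinity at
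$$K=\frac{\log N}{c_\rho},\qquad c_\rho=2\log(2+\sqrt\rho).$$
For geometric Brownian motion the critical degree has order $\sqrt{\log N}$. Their paper ends by asking how much of this is due to the use of polynomials, and the evidence offered there is mixed. The moment ratio behind their lower bound grows even faster for indicators and call payoffs, but numerically it appears to grow only linearly for $x^Ke^{-x}$.

We settle the question for all bases at once. Exponential growth cannot be avoided, but polynomials do not give the best exponent. For the single-period problem in one dimension, the best exponent over all bases and all linear estimators is
$$c^*_\rho=2\operatorname{arccosh}\frac{1+\sqrt\rho}{2}.\tag{1}$$
Here "linear" means linear in the simulated payoffs, with weights known at $t_1$. This class includes the estimator of [9] as well as ordinary, weighted and ridge least squares. The basis need only be square integrable, and it may depend on $N$. The same threshold holds for nonlinear estimators if the response is specified only through its conditional mean and a bound on its conditional variance.

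The gain over polynomials is largest when the exercise dates are close together. As $\rho\downarrow1$, we have $c_\rho\to2\log 3$ but $c^*_\rho\sim\sqrt{2(\rho-1)}$. At $\rho=1.02$, the best basis supports asymptotically eleven times as many functions as the Hermite polynomials do. Attaining (1) uses a Gaussian weight in the regression. Without the weight, and within all the single-period assumptions of [9], we attain the slightly larger exponent $\operatorname{arccosh}\rho$.

The closest work after [9] is that of Gerhold [8], who obtained the critical order $\log N/\log\log N$ for polynomials associated with four Lévy processes. Stentoft [17], Egloff [6] and Zanger [22] give positive results with far fewer paths. These concern a fixed option under boundedness, moment or truncation conditions, so they do not conflict with worst-case bounds. In approximation theory, Cohen, Davenport and Leviatan [5] and Hampton and Doostan [11] give sufficient sample sizes for a prescribed space, and Weinberger [20] determines thresholds for the least favorable low-degree subspace on the Boolean cube. We know of no earlier determination of the threshold for the most favorable basis.

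The main difficulty is the lower bound, because an arbitrary basis offers no moments to compute. We show that a successful estimator forces the existence of an entire function with many sign changes and slow growth. Potential theory then reduces the problem to a sharp transport inequality for equilibrium measures of subsets of the line (Lemma 5), which we believe is new.

Several ingredients are classical. Potential theory is a standard tool for widths of analytic classes; see Widom [21]. Our proof of Lemma 5 uses comb mappings [7] and a Dirichlet integral in the spirit of Kargaev and Korotyaev [14]. Our construction is a weighted version of the eigenfunction expansion of a Gaussian kernel [23]. Damped polynomials were already used as regressors in [15], and Tang and Zhou [18] proposed Hermite functions to stabilize least squares.

Section 2 defines the bases and estimators. Section 3 gives the single-period results, and Section 4 considers several dates and several dimensions. Sections 5 and 6 contain the deferred proofs.

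## 2. Problem formulation

### 2.1. The regression step

Let $S$ be a Markov process, and write $S_i=S(t_i)$ for its values at the exercise dates. With discounted exercise payoffs $G_i$, the option values satisfy
$$V_i(x)=\max\{G_i(x),\ \mathsf E[V_{i+1}(S_{i+1})\mid S_i=x]\}.$$
As in Section 3 of [9], we isolate one conditional expectation, for dates $0<t_1<t_2$.

Unless stated otherwise, $S$ is a standard Brownian motion in $\mathbb R^d$. Put
$$\rho=t_2/t_1,\qquad \Delta=\rho-1,\qquad X=S_1/\sqrt{t_1},\qquad X'=S_2/\sqrt{t_1}.$$
Then $X$ has the standard normal density $\phi$. Given $X=x$, the vector $X'$ is normal with mean $x$ and covariance $\Delta I$; call its density $p(x,\cdot)$. Limits are taken as $N\to\infty$ with $\rho$ and $d$ fixed. The letter $C$ denotes constants independent of $K$ and $N$.

### 2.2. Bases and estimators

Write $n=K+1$. A *basis* is a vector $f=(f_0,\dots,f_K)^\top$ of real functions such that the $f_k(X')$ are square integrable and linearly independent. For $\beta\in\mathbb R^n$, the payoff and its continuation value are
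$$Y=\beta^\top f(X'),\qquad \mathsf E[Y\mid X=x]=\beta^\top\psi(x),\qquad \psi(x)=\int f(y)p(x,y)\,dy.$$
Thus the regression on $\psi$ is correctly specified.

We simulate $N$ independent paths, which give pairs $(X_i,Y_i)$. A *linear estimator* has the form
$$\hat\beta=\sum_{i=1}^N A_iY_i,\tag{2}$$
where the vectors $A_i\in\mathbb R^n$ are measurable with respect to the $\sigma$-field $\mathcal F$ generated by all $N$ paths up to time $t_1$. They may depend on the basis in any way. The criterion of [9] is
$$\mathcal R=\sup_{|\beta|=1}\mathsf E|\hat\beta-\beta|^2 .$$
The estimator $\hat\beta=0$ has $\mathcal R=1$.

This formulation also covers unrelated families at the two dates. Let $\chi_1(S_1)$ and $\chi_2(S_2)$ be square-integrable $n$-vectors such that
$$\Psi=\mathsf E[\chi_1\chi_1^\top]\quad\text{and}\quad\Gamma=\mathsf E[\chi_1\chi_2^\top]\quad\text{are nonsingular.}\tag{3}$$
The projection of $Y=a^\top\chi_2$ on the span of $\chi_1$ has coefficients $\beta=\Psi^{-1}\Gamma a$. Hence $Y=\beta^\top f$ with $f=\Psi\Gamma^{-\top}\chi_2$. The estimator of [9],
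$$\tilde\beta=\frac1N\sum_{i=1}^N\Psi^{-1}\chi_1(S_1^{(i)})Y_i,\tag{4}$$
is an unbiased estimator of the form (2). Replacing $\Psi$ by the sample Gram matrix gives ordinary least squares, which also has the form (2).

## 3. Single-period problem

### 3.1. Normal setting

The three theorems of this section concern $d=1$. Fix $\delta\in(0,1)$.

**Theorem 1.** *Let $c^*_\rho$ be given by (1).*

(i) *If $K\le(1-\delta)\log N/c^*_\rho$, there are bases and unbiased linear estimators for which $\mathcal R\to0$.*

(ii) *If $K\ge(1+\delta)\log N/c^*_\rho$, every sequence of bases and linear estimators has $\liminf\mathcal R\ge1$. If the estimators are unbiased, then $\mathcal R\to\infty$.*

In particular, the worst-case error of (4) diverges above the threshold for every pair of families satisfying (3). No martingale condition is needed.

This applies to the family $x^ke^{-x}$, $0\le k\le K$, used at both dates. Indeed, the factor $e^{-S_1-S_2}$ merely shifts the mean of the normal pair. Hermite polynomials in the shifted and standardized variables then diagonalize $\Gamma$, with nonzero diagonal entries. So this family needs exponentially many paths, whatever the behavior of its last member alone.

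The basis used in (i) is orthonormal for a weighted law. Up to a constant factor, $|\beta|$ is the $L^2$ norm of the continuation value under a centered normal law of variance $t_1(1+\sqrt\rho)/(2+\sqrt\rho)$. The next result measures the error under the law of $S_1$ itself.

**Theorem 2.** *There are bases with $f_0\equiv1$ and $\mathsf E[\psi(X)\psi(X)^\top]=I$ for which the estimator (4), with $\chi_1=\psi(X)$, satisfies*
$$\mathcal R\le \frac{Cn^2}{N}\bigl(\rho+\sqrt{\rho^2-1}\bigr)^K .$$
*Hence $\mathcal R\to0$ if $K\le(1-\delta)\log N/\operatorname{arccosh}\rho$.*

**Table 1.** *Values of the exponent $c$ in $N\approx e^{cK}$.*

| $\rho$ | Optimal, $c^*_\rho$ | Theorem 2, $\operatorname{arccosh}\rho$ | Hermite polynomials, $c_\rho$ |
|---|---|---|---|
| 4 | 1.925 | 2.063 | 2.773 |
| 2 | 1.266 | 1.317 | 2.456 |
| 1.1 | 0.441 | 0.444 | 2.230 |
| 1.02 | 0.199 | 0.200 | 2.204 |

A heuristic, not used in the proofs, explains the behavior for small $\Delta$. A wave located at $x$ is visited by a fraction of about $e^{-x^2/2}$ of the paths. If its frequency is $\xi$, conditional expectation reduces its energy by the factor $e^{-\Delta\xi^2}$. It can therefore be estimated only if $x^2/2+\Delta\xi^2\le\log N$. The area of this ellipse, divided by $2\pi$, is $\log N/\sqrt{2\Delta}$.

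Linearity can be dropped if the estimator is to rely only on two conditional moments. For a given basis, put
$$\sigma^2(x)=\max_{|b|=1}\mathsf{Var}[b^\top f(X')\mid X=x].$$
Let $\mathcal Y_\beta$ be the set of laws of $(X,Y)$ under which $X$ is standard normal, $\mathsf E[Y\mid X]=\beta^\top\psi(X)$ and $\mathsf{Var}[Y\mid X]\le\sigma^2(X)$. For $|\beta|=1$, this set contains the model of Section 2.2.

**Theorem 3.** *If $K\le(1-\delta)\log N/c^*_\rho$, the bases and estimators of Theorem 1(i) can be chosen so that $\mathsf E|\hat\beta-\beta|^2\to0$ uniformly over $|\beta|=1$ and $\mathcal Y_\beta$. If $K\ge(1+\delta)\log N/c^*_\rho$, then for all bases and all measurable functions $\hat\beta$ of the pairs $(X_i,Y_i)$,*
$$\liminf_{N\to\infty}\ \sup_{|\beta|=1}\ \sup_{\mathcal Y_\beta}\ \mathsf P(|\hat\beta-\beta|\ge1)\ge\tfrac12 .$$

The proofs rest on four lemmas, established in Section 5. The first supplies the bases. For $0\le\eta\le1$, put $W(x)=e^{-\eta x^2/2}$ and $j=1+\eta\Delta$, and define $c,\gamma>0$ by
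$$1+\cosh c=\frac{(\rho+j)(1+j)}{2j},\qquad \gamma=\frac{j\sinh c}{\Delta(1+j)}.\tag{5}$$
The Hermite functions
$$h_k(x)=(\gamma/\pi)^{1/4}(k!)^{-1/2}He_k(\sqrt{2\gamma}\,x)\,e^{-\gamma x^2/2}$$
form an orthonormal basis of $L^2(dx)$ and satisfy $|h_k|\le(\gamma/\pi)^{1/4}$; see [13]. Define a Hilbert norm by
$$\|F\|_W^2=\int W(x)\,\mathsf E[F(X')^2\mid X=x]\,dx .$$

**Lemma 1.** *There are functions $f_0,f_1,\dots$ with $\mathsf E f_k(X')^2<\infty$ whose conditional expectations are $\psi_k=h_k/\sqrt{W\phi}$. They are orthogonal for $\|\cdot\|_W$, and $\|f_k\|_W^2=C_0e^{ck}$, where $C_0$ does not depend on $k$.*

The next two lemmas hold in every dimension. Given a basis with $n\ge2$, put
$$v(x)=\sum_{k=0}^K\mathsf{Var}[f_k(X')\mid X=x].$$
Locally uniformly in $x$, the density $p(x,\cdot)$ is bounded by a multiple of the density of $X'$. So $v$ is finite and continuous. It is positive because $f$ is not constant. For $R>0$, let $B=\{|x|\le R\}$ and define
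$$\omega=\frac{N\phi}{v},\qquad \lambda=\min_{|a|=1}\int_B(a^\top\psi)^2\,\omega\,dx,\qquad \varepsilon=\sqrt{n\lambda}+\sqrt{N\,\mathsf P(X\notin B)}.\tag{6}$$

**Lemma 2.** *Every linear estimator satisfies $\sqrt{\mathcal R}\ge(1-\varepsilon)/(1+\varepsilon)$. If it is unbiased, then $1+\sqrt{\mathcal R}\ge1/\varepsilon$.*

**Lemma 3.** *For $a\in\mathbb R^n$, the function $g=a^\top\psi$ extends to an entire function, and*
$$|g(z)-g(x)|^2\le|a|^2\,v(x)\,e^{|z-x|^2/\Delta},\qquad x\in\mathbb R^d,\ z\in\mathbb C^d .$$

The last lemma is the source of the constant in the lower bound.

**Lemma 4.** *Let $0<c<c^*_\rho$. For all sufficiently large $n$, depending only on $c$ and $\rho$, the following holds. Let $g$ be entire on $\mathbb C$ and real on $\mathbb R$, and let it take nonzero values of alternating sign at $x_1<\dots<x_n$. If*
$$|g(z)|^2\le\Lambda\,g(x_i)^2\exp\Bigl(-\frac{x_i^2}{2}+\frac{|z-x_i|^2}{\Delta}\Bigr)\quad\text{for all }z\in\mathbb C\text{ and all }i,\tag{7}$$
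*then $\Lambda>e^{cn}$.*

**Proof of Theorem 1.** (i) Take $\eta=1/(1+\sqrt\rho)$, so that $j=\sqrt\rho$. Then (5) reads $4\cosh^2(c/2)=(1+\sqrt\rho)^2$, which gives $c=c^*_\rho$. Use $f_0,\dots,f_K$ from Lemma 1 and the estimator
$$\hat\beta=\frac1N\sum_{i=1}^NW(X_i)\psi(X_i)Y_i .\tag{8}$$
It is unbiased, because $\mathsf E[W\psi\psi^\top]=I$. Also $W\phi|\psi|^2=\sum_{k\le K}h_k^2\le Cn$. For $|\beta|=1$ we therefore get
$$N\,\mathsf E|\hat\beta-\beta|^2\le\int W^2|\psi|^2\,\mathsf E[Y^2\mid X=x]\,\phi\,dx\le Cn\|\beta^\top f\|_W^2\le Cne^{cK}.\tag{9}$$
Since $e^{cK}\le N^{1-\delta}$ and $n=O(\log N)$, this proves (i).

(ii) Restrict $\beta$ to an initial block of coordinates and discard the other components of $\hat\beta$. This preserves linearity and unbiasedness and cannot increase $\mathcal R$. We may therefore assume that $n=\lceil(1+\delta)\log N/c^*_\rho\rceil$.

Take $R=\sqrt{2\log N}$. Then $N\,\mathsf P(X\notin B)\le2N\phi(R)/R\to0$. By Lemma 2 it suffices to show that $n\lambda\to0$, and we may suppose that $\lambda>0$.

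The functions $\sqrt\omega\,\psi_k$ are then continuous and linearly independent on $B$. Choose points $x_1<\dots<x_n$ in $B$ that maximize $|\det[\sqrt{\omega(x_i)}\,\psi_k(x_i)]|$. By Cramer's rule, the span of these functions contains $\ell_1,\dots,\ell_n$ with $\ell_i(x_k)=\mathbf 1\{i=k\}$ and $|\ell_i|\le1$ on $B$. This is Auerbach's construction. Write
$$\sum_{i=1}^n(-1)^i\ell_i=\sqrt\omega\,g,\qquad g=a^\top\psi .$$
The values $g(x_i)$ alternate in sign, and
$$v(x_i)=N\phi(x_i)\,g(x_i)^2,\qquad \lambda|a|^2\le\int_Bg^2\omega\,dx\le2Rn^2 .$$
Lemma 3 now gives
$$|g(z)-g(x_i)|^2\le\frac{2Rn^2}{\lambda}\,Ne^{-x_i^2/2}\,g(x_i)^2\,e^{|z-x_i|^2/\Delta}.$$
Because $Ne^{-x_i^2/2}\ge1$, inequality (7) follows with $\Lambda=2N(1+2Rn^2/\lambda)$.

Apply Lemma 4 with $c$ close to $c^*_\rho$. It gives $\Lambda\ge N^{1+\delta/2}$ for all large $N$. Hence $\lambda\le CRn^2N^{-\delta/2}$, and $n\lambda\to0$. □

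The threshold is also attained with the sample Gram matrix $\hat\Psi=N^{-1}\sum_iW(X_i)\psi(X_i)\psi(X_i)^\top$. Let $\hat\beta$ and $\mathcal R$ refer to (8). Since $\hat\Psi\beta=\mathsf E[\hat\beta\mid\mathcal F]$, we have $\mathsf E|\hat\beta-\hat\Psi\beta|^2\le\mathcal R$ and, in the Frobenius norm, $\mathsf E\|\hat\Psi-I\|^2\le n\mathcal R$. Use the weighted least-squares estimator $\hat\Psi^{-1}\hat\beta$ when $\|\hat\Psi-I\|\le1/2$, and zero otherwise. Its worst-case error is at most $4(n+1)\mathcal R$, which tends to zero by (9).

**Proof of Theorem 2.** Take $\eta=0$ in Lemma 1. Then $\cosh c=\rho$ and $\gamma=\frac12\coth(c/2)$. The $\psi_k$ are orthonormal for $\phi$, and (8) coincides with (4). It remains to bring the constants into the span.

Let $b_k=\mathsf E\psi_k(X)=\int h_k\sqrt\phi\,dx$. We have $(\gamma-\frac12)/(\gamma+\frac12)=e^{-c}$, so the Hermite generating function gives
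$$b_{2i+1}=0,\qquad b_{2i}^2=b_0^2\binom{2i}{i}4^{-i}e^{-2ic}.$$
With $r^2=\sum_{k\ge K}b_k^2$, it follows that
$$r^{-2}\le C\sqrt n\,e^{cK},\qquad \sum_{k\ge K}|b_k|\le Cr,\qquad \sum_{k<K}b_k^2e^{ck}\le C\sqrt n .$$

Replace $f_K$ by $(1-\sum_{k<K}b_kf_k)/r$, whose conditional expectation is $\sum_{k\ge K}b_k\psi_k/r$. The new vector $\psi$ is still orthonormal and still satisfies $\phi|\psi|^2\le Cn$. For $|\beta|=1$ we can write $Y=\beta_K/r+F(X')$, where
$$F=\sum_{k<K}(\beta_k-\beta_Kb_k/r)f_k,\qquad \|F\|_W^2\le Cne^{cK}.$$
As in (9),
$$N\,\mathsf E|\tilde\beta-\beta|^2\le 2r^{-2}\,\mathsf E|\psi(X)|^2+Cn\|F\|_W^2\le Cn^2e^{cK}.$$
The constant $1$ is now a unit vector in the span. An orthogonal change of basis makes it $f_0$ and leaves $\mathcal R$ unchanged. □

**Proof of Theorem 3.** For $|\beta|=1$, every law in $\mathcal Y_\beta$ satisfies
$$\mathsf E[Y^2\mid X]\le|\psi(X)|^2+v(X)=\sum_k\mathsf E[f_k(X')^2\mid X].$$
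So the final bound in (9) holds with one more factor of $n$. This proves the first assertion.

For the second, pass to the initial block of the basis used in the proof of Theorem 1(ii), and take the same $R$. Let $\beta$ attain the minimum in (6). Consider the two laws under which $Y$, given $X$, is normal with mean $\pm\beta^\top\psi(X)$ and variance $v(X)/n\le\sigma^2(X)$.

Given $X_1,\dots,X_N$, the total variation distance between the two samples is at most
$$\Bigl(n\sum_i(\beta^\top\psi(X_i))^2/v(X_i)\Bigr)^{1/2}.$$
The unconditional distance is therefore at most $\sqrt{n\lambda}+N\,\mathsf P(X\notin B)$, which tends to zero. The events $\{|\hat\beta-\beta|<1\}$ and $\{|\hat\beta+\beta|<1\}$ are disjoint, so the two error probabilities sum to at least $1-o(1)$. □

### 3.2. Lognormal setting

The classes of bases and estimators in Section 2.2 are unchanged by invertible transformations of the state at each date. Theorems 1–3 therefore hold with the same constants for geometric Brownian motion, with any constant drift and positive volatility. The optimal basis is a function of the logarithm of the price. The extra loss found in [9] for this model is thus due to the use of powers of the price, while exponential growth is common to all bases.

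A deterministic time change gives the same results for an Ornstein–Uhlenbeck process with a fixed initial state. In that case $\rho^{-1/2}$ is the correlation between the states at the two dates.

## 4. Several dates and several dimensions

### 4.1. Several dates

Theorem 1 applies to each regression in a backward induction separately. Suppose there are $m$ equally spaced dates.

- Regressing a value at $t_{i+1}$ on the state at $t_i$ corresponds to $\rho=1+1/i$. The optimal coefficient of $\log N$ is $1/c^*_{1+1/i}$, which is asymptotic to $\sqrt{i/2}$ for large $i$. For Hermite polynomials with the estimator (4), the coefficient never exceeds $1/(2\log3)$.
- Regressing a cash flow at maturity on the state at $t_1$ corresponds to $\rho=m$. The optimal coefficient is then asymptotic to $1/\log m$ for large $m$.

These statements concern individual regressions. They do not bound the propagation of errors between dates.

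### 4.2. Several dimensions

**Theorem 4.** *Let $S$ be a standard Brownian motion in $\mathbb R^d$, with $d$ fixed, and let $\delta\in(0,1)$.*

(i) *If $(d!\,n)^{1/d}\le(1-\delta)\log N/c^*_\rho$, there are bases and unbiased linear estimators for which $\mathcal R\to0$.*

(ii) *If $(d!\,n)^{1/d}\ge(1+\delta)(1+16/\sqrt{\rho-1})\log N$, the conclusions of Theorem 1(ii) hold.*

The largest usable number of basis functions thus has order $(\log N)^d$. Since $c^*_\rho\le\sqrt{2(\rho-1)}$, the two coefficients of $\log N$ differ by a factor of less than 25 whenever $\rho\le2$, whatever the dimension.

## 5. Proofs for the single-period problem

### 5.1. Construction of the bases

**Proof of Lemma 1.** We have $\|F\|_W^2=\int F^2W_\Delta\,dy$, where
$$W_\Delta(y)=\int W(x)p(x,y)\,dx=j^{-1/2}e^{-\eta y^2/(2j)}.$$
Define $U:L^2(W_\Delta\,dy)\to L^2(dx)$ by
$$UF(x)=\sqrt{W(x)\phi(x)}\int F(y)p(x,y)\,dy .$$
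This operator is bounded, by Jensen's inequality. A Gaussian integration shows that $UU^*$ has kernel
$$\sqrt{W\phi}(x)\,\sqrt{W\phi}(x')\int\frac{p(x,y)p(x',y)}{W_\Delta(y)}\,dy=C\exp\Bigl(-\frac P2(x^2+x'^2)+Qxx'\Bigr),$$
where
$$Q=\frac{j}{\Delta(1+j)},\qquad P+Q=\frac{1+\eta}{2}+\frac1\Delta=\frac{\rho+j}{2\Delta}.$$

By (5), $P=\gamma\coth c$ and $Q=\gamma/\sinh c$. Mehler's formula therefore identifies the kernel as a positive multiple of $\sum_ke^{-ck}h_k(x)h_k(x')$. Thus $UU^*h_k=C_0^{-1}e^{-ck}h_k$ for some $C_0>0$.

Put $f_k=C_0e^{ck}U^*h_k$. Then $Uf_k=h_k$, the $f_k$ are orthogonal, and $\|f_k\|_W^2=C_0e^{ck}$. Finally $\phi\le W$, so $\mathsf Ef_k(X')^2\le\|f_k\|_W^2<\infty$. □

### 5.2. From estimators to entire functions

**Proof of Lemma 2.** Assume $\mathcal R<\infty$. Given $\mathcal F$, the $Y_i$ are independent. Summing the conditional variances of $\hat\beta$ over the $n$ coordinate vectors $\beta$ gives
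$$\mathsf E\sum_i|A_i|^2v(X_i)\le n\mathcal R .$$

Now let $\beta$ attain the minimum in (6), and put
$$M=\mathsf E[\hat\beta\mid\mathcal F]=\sum_iA_i\,\beta^\top\psi(X_i).$$
Let $\Omega$ be the event that all $X_i$ lie in $B$. By the Cauchy–Schwarz inequality,
$$\mathsf E[|M|;\Omega]\le\sqrt{n\mathcal R}\,\Bigl(\mathsf E\sum_i\mathbf 1_B(X_i)\frac{(\beta^\top\psi(X_i))^2}{v(X_i)}\Bigr)^{1/2}=\sqrt{n\mathcal R\lambda}.$$
Also $(\mathsf E|M|^2)^{1/2}\le1+\sqrt{\mathcal R}$, so
$$\mathsf E[|M|;\Omega^c]\le(1+\sqrt{\mathcal R})\sqrt{N\,\mathsf P(X\notin B)}.$$
Together these give $|\mathsf E\hat\beta|\le\varepsilon(1+\sqrt{\mathcal R})$. In general $|\mathsf E\hat\beta|\ge1-\sqrt{\mathcal R}$, and for an unbiased estimator $|\mathsf E\hat\beta|=1$. Both claims follow. □

**Proof of Lemma 3.** This is a centered form of Bargmann's pointwise bound [2]. Let $F=a^\top f$. The integral $g(z)=\int F(y)p(z,y)\,dy$ converges locally uniformly on $\mathbb C^d$, so $g$ is entire. With $\zeta=z-x$, put
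$$L=\frac{p(z,X')}{p(x,X')}=\exp\Bigl(\frac{\zeta^\top(X'-x)}{\Delta}-\frac{\zeta^\top\zeta}{2\Delta}\Bigr).$$
Conditionally on $X=x$, we have $\mathsf EL=1$ and $\mathsf E|L|^2=e^{|\zeta|^2/\Delta}$. Hence
$$g(z)-g(x)=\mathsf E[(F(X')-g(x))L\mid X=x].$$
Apply the Cauchy–Schwarz inequality and the bound $\mathsf{Var}[F(X')\mid X=x]\le|a|^2v(x)$. □

### 5.3. A transport inequality

For a compactly supported finite measure $\nu$ on $\mathbb C$, write $p_\nu(z)=\int\log|z-x|\,\nu(dx)$. The Riesz measure of a subharmonic function is its Laplacian divided by $2\pi$.

We use the following facts from [16], Chapters 2, 3 and 5.

- A compact set $I$ of positive capacity has a unique equilibrium measure $\nu_0$. It maximizes $\int p_\nu\,d\nu$ over probability measures on $I$, and the maximum is $\log\operatorname{cap}I$.
- By Frostman's theorem, $p_{\nu_0}\ge\log\operatorname{cap}I$ everywhere, with equality on $I$ outside a Borel polar set.
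- A measure with $\int p_\nu\,d\nu>-\infty$ gives no mass to Borel polar sets.
- Subharmonic functions that agree almost everywhere agree everywhere.

**Lemma 5.** *Let $I\subset\mathbb R$ be compact and of positive capacity, with equilibrium measure $\nu_0$, and let $s>0$. There is a compactly supported probability measure $\nu_s$ with*
$$p_{\nu_s}=\max\{p_{\nu_0},\ \log\operatorname{cap}I+s\},\tag{10}$$
*and there is a coupling $\Pi$ of $\nu_s$ and $\nu_0$ such that*
$$\int|z-x|^2\,\Pi(dz,dx)\le2\cosh s\,(\cosh s-1)\int x^2\,\nu_0(dx).\tag{11}$$

**Proof.** We first suppose that $I$ is a finite union of nondegenerate intervals. Centering $\nu_0$ can only decrease the right side of (11), and both sides scale in the same way. So assume that $\nu_0$ has mean zero and that $\operatorname{cap}I=1/2$. Write $\int x^2\,d\nu_0=\frac12+\kappa$.

*Step 1: the coupling.* On the upper half-plane put
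$$w(z)=\log2+\int\log(z-x)\,\nu_0(dx).$$
This is the comb mapping of $I$; see [7]. It maps the upper half-plane conformally onto the half-strip
$$\{t+i\theta:t>0,\ 0<\theta<\pi\}$$
with finitely many bounded horizontal slits removed. The slits start on the imaginary axis and are the images of the gaps of $I$. For real $x$, we have $\operatorname{Im}w(x)=\pi\nu_0((x,\infty))$. Let $z(w)$ be the inverse mapping.

Take $\theta$ uniform on $(0,\pi)$. Then $z(i\theta)$ has law $\nu_0$. Define $\nu_s$ as the Riesz measure of the right side of (10). That function equals $\log|z|+o(1)$ at infinity, so $\nu_s$ is a probability measure and (10) holds.

On the upper half of the level curve $\operatorname{Re}w=s$, the measure $\nu_s$ is $|w'(z)||dz|/(2\pi)=d\theta/(2\pi)$, and $\nu_s$ is symmetric under conjugation. So $z(s+i\theta)$, conjugated with probability $1/2$, has law $\nu_s$. This defines $\Pi$.

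For functions of $\theta$, write
$$\langle F,G\rangle=\frac1\pi\operatorname{Re}\int_0^\pi F\bar G\,d\theta,$$
with corresponding norm $\|\cdot\|$. The left side of (11) is
$$T=\|z(s+i\theta)-z(i\theta)\|^2 .$$
By continuity in $s$, we may assume that $s$ is not the length of a slit.

*Step 2: comparison with an interval.* For $I=[-1,1]$, we would have $z(w)=\cosh w$. In general, put $q(w)=z(w)-\cosh w$. Inverting the expansion of $w(z)$ at infinity shows that, for large $t$, $q$ is a convergent power series in $e^{-w}$ with
$$q(w)=\kappa e^{-w}+O(e^{-2t}).\tag{12}$$

The function $y=\operatorname{Im}z$ extends continuously to the closed half-strip. It vanishes on the boundary and on the slits, and it is positive and harmonic elsewhere. It is therefore subharmonic in the whole half-strip. So is $\operatorname{Im}q=y-\sinh t\sin\theta$, which vanishes on the boundary and at infinity. The maximum principle gives
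$$0\le y\le\sinh t\,\sin\theta .\tag{13}$$
Moreover $w'(z)=\int(z-x)^{-1}\nu_0(dx)$ has negative imaginary part. Hence, off the slits,
$$\partial_ty=\operatorname{Im}z'(w)>0.\tag{14}$$

Define
$$b(t)=-\langle\operatorname{Im}q(t+i\theta),\sin\theta\rangle .$$
Then $b\ge0$ and $b(0)=0$. Near the horizontal sides of the half-strip, $\operatorname{Im}q$ is harmonic, and it vanishes on those sides. We may therefore test its nonnegative Laplacian against $\sin\theta$ times a nonnegative test function of $t$, with no boundary terms. This gives $b''\le b$ in the sense of distributions.

It follows that $e^{-t}(b'+b)$ is nonincreasing. By (12) it tends to zero, so $b'+b\ge0$. Thus $e^tb(t)$ is nondecreasing, and by (12) its limit is $\kappa/2$. We have shown that
$$-b'(s)\le b(s),\qquad 0\le b(s)\le\tfrac12\kappa e^{-s}.\tag{15}$$
In particular $\kappa\ge0$, which is a case of the moment inequalities of Baernstein, Laugesen and Pritsker [1].

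*Step 3: a Dirichlet integral.* The integral $\pi\int_0^s\|z'\|^2dt$ is the area of the part of the upper half-plane where $\operatorname{Re}w<s$. This region is bounded by real segments and by the arcs $\theta\mapsto z(s+i\theta)$. Use Green's formula, the identity $-\partial_\theta\operatorname{Re}z=\partial_ty$, and (13)–(15). With the inner products evaluated at $t=s$, we obtain
$$\begin{aligned}\int_0^s\|z'\|^2dt&=\langle y,\partial_ty\rangle\le\sinh s\,\langle\sin\theta,\partial_ty\rangle\\&=\sinh s\,\bigl(\tfrac12\cosh s-b'(s)\bigr)\\&\le\tfrac12\sinh s\cosh s+b(s)\sinh s .\end{aligned}\tag{16}$$

For all but finitely many $t$, the function $\operatorname{Im}q$ is continuous and piecewise smooth in $\theta$, and it vanishes at $0$ and $\pi$. The Cauchy–Riemann equations and integration by parts give
$$\langle\partial_t\operatorname{Re}q,\cos\theta\rangle=\langle\partial_\theta\operatorname{Im}q,\cos\theta\rangle=-b(t).\tag{17}$$
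Since $\sinh w=\sinh t\cos\theta+i\cosh t\sin\theta$, it follows that
$$\langle q',\sinh w\rangle=-b\sinh t-b'\cosh t=-(b\cosh t)'.$$
Also $\int_0^s\|\sinh w\|^2dt=\frac12\sinh s\cosh s$. Substituting $z'=\sinh w+q'$ into (16) now yields
$$\int_0^s\|q'\|^2dt\le(\sinh s+2\cosh s)\,b(s)\le2e^sb(s).\tag{18}$$

*Step 4: the cost of the coupling.* Put $D(\theta)=q(s+i\theta)-q(i\theta)$, so that
$$z(s+i\theta)-z(i\theta)=\bigl[(\cosh s-1)\cos\theta+i\sinh s\,\sin\theta\bigr]+D(\theta).$$
The bracketed term has squared norm $\cosh s\,(\cosh s-1)$. By (17), its inner product with $D$ is
$$-(\cosh s-1)\int_0^sb\,dt-b(s)\sinh s\le-b(s)\sinh s .$$

The slits are horizontal, so $D(\theta)=\int_0^sq'(t+i\theta)\,dt$ for all but finitely many $\theta$. The Cauchy–Schwarz inequality and (18) give $\|D\|^2\le2se^sb(s)$. Using (15), we conclude that
$$\begin{aligned}T&\le\cosh s\,(\cosh s-1)+2(se^s-\sinh s)\,b(s)\\&\le\cosh s\,(\cosh s-1)+\tfrac12\kappa\,(2s-1+e^{-2s})\\&\le\cosh s\,(\cosh s-1)+\kappa s^2\\&\le(1+2\kappa)\cosh s\,(\cosh s-1).\end{aligned}$$
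This is (11).

*Step 5: general sets.* Let $I_k$ be the closed $1/k$-neighborhood of $I$ in $\mathbb R$, which is a finite union of intervals. The couplings constructed for the $I_k$ are supported in a common compact set. Along a subsequence they converge weakly to a measure $\Pi$.

The second marginal of $\Pi$ is carried by $I$. The functional $\int p_\nu\,d\nu$ is upper semicontinuous, so its value at this marginal is at least $\lim_k\log\operatorname{cap}I_k\ge\log\operatorname{cap}I$. Hence the marginal is $\nu_0$, and $\operatorname{cap}I_k\to\operatorname{cap}I$.

Call the first marginal $\nu_s$. The potentials of both marginals converge in $L^1_{\rm loc}$, so (10) holds almost everywhere and therefore everywhere. Inequality (11) passes to the limit by weak convergence. □

### 5.4. Sign changes and growth

We use the compactness theorem for subharmonic functions ([12], Theorem 4.1.9). Suppose subharmonic functions $u_n$ on $\mathbb C$ are locally uniformly bounded above and do not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u\not\equiv-\infty$. Along this subsequence, $\limsup u_n(z_n)\le u(z)$ whenever $z_n\to z$.

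**Proof of Lemma 4.** Suppose that (7) holds with $\Lambda=e^{cn}$ for functions $g_n$ and arbitrarily large $n$. Put
$$\xi_i=x_i/\sqrt n,\qquad u_n(z)=\frac1n\log\left|\frac{g_n(\sqrt n\,z)}{g_n(x_1)}\right| .$$
Then (7) becomes
$$2u_n(z)-2u_n(\xi_i)\le c-\frac{\xi_i^2}{2}+\frac{|z-\xi_i|^2}{\Delta}.\tag{19}$$
Taking $z=\xi_i$ shows that $\xi_i^2\le2c$. Since $u_n(\xi_1)=0$, taking $i=1$ shows that the compactness theorem applies.

Pass to a subsequence along which $u_n\to u$ in $L^1_{\rm loc}$ and almost everywhere, and along which $n^{-1}\sum_i\delta_{\xi_i}$ converges weakly to a probability measure $\mu$. Let $I\subset\mathbb R$ be the support of $\mu$, and let $\mu_u$ be the Riesz measure of $u$.

The function $g_n$ has a zero in each interval $(x_i,x_{i+1})$. Choose one from each. After rescaling, the counting measure of these zeros, divided by $n$, also converges to $\mu$, by interlacing. It is dominated by the Riesz measure of $u_n$. Hence
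$$\mu_u\ge\mu.\tag{20}$$

Every $x\in I$ is a limit of points $\xi_{i(n)}$. Passing to the limit in (19) gives
$$2u(z)-2u(x)\le c-\frac{x^2}{2}+\frac{|z-x|^2}{\Delta},\qquad x\in I.\tag{21}$$
This holds first for almost every $z$, and then for every $z$ by the submean inequality. In particular, $u$ is bounded below on $I$.

By (20), $u$ is the sum of $p_\mu$ and a subharmonic function, and the latter is bounded above on $I$. So $p_\mu$ is bounded below on $I$. Consequently $I$ has positive capacity, and $\mu$ gives no mass to Borel polar sets.

Apply Lemma 5 to $I$ with $s=c^*_\rho/2$. For this value of $s$,
$$2\cosh s\,(\cosh s-1)=\frac{(\sqrt\rho+1)(\sqrt\rho-1)}{2}=\frac\Delta2.\tag{22}$$
The function $H=p_{\nu_s}-p_{\nu_0}$ has compact support. By (10) and Frostman's theorem, $0\le H\le s$, and $H=s$ holds $\mu$-almost everywhere.

On a large disc, write $u$ as the potential of the restriction of $\mu_u$ plus a harmonic function. The Laplacian of the compactly supported function $H$ is $2\pi(\nu_s-\nu_0)$, so the harmonic part has the same integral under $\nu_s$ and $\nu_0$. The potentials $p_{\nu_s}$ and $p_{\nu_0}$ are locally bounded, so Fubini's theorem applies to the other part. With (20), this gives
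$$\int u\,d\nu_s-\int u\,d\nu_0=\int H\,d\mu_u\ge\int H\,d\mu=s .$$

Finally, integrate (21) against $\Pi$. By (11) and (22),
$$2s\le c-\frac12\int x^2\,d\nu_0+\frac1\Delta\int|z-x|^2\,d\Pi\le c .$$
Thus $c^*_\rho\le c$, a contradiction. □

## 6. Proofs for the multidimensional problem

**Proof of Theorem 4.** (i) Let $L=\lceil(d!\,n)^{1/d}\rceil$. There are $\binom{L+d}{d}\ge n$ multi-indices with $k_1+\dots+k_d\le L$; choose any $n$ of them. Use the products $f_{k_1}(y_1)\cdots f_{k_d}(y_d)$ of the functions from Theorem 1(i), and use (8) with the product weight.

The coordinates are independent, so the orthogonality relations, norms and pointwise bounds all factor. The calculation (9) gives
$$\mathcal R\le Cn\,e^{c^*_\rho L}/N\le CnN^{-\delta}\to0 .$$

(ii) As before, we may reduce $n$ to the smallest integer satisfying the hypothesis, so that $n=O((\log N)^d)$. Put
$$R=2\sqrt{\log N},\qquad \ell=\tfrac14\sqrt{\Delta\log N},\qquad k=\lceil\log N\rceil .$$
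Then $N\,\mathsf P(X\notin B)\to0$. The usual volume bound shows that $B$ is covered by at most
$$(1+2R/\ell)^d=(1+16/\sqrt\Delta)^d$$
balls of radius $\ell$.

Requiring $g=a^\top\psi$ to vanish to order $k$ at one center imposes
$$\binom{k-1+d}{d}=(1+o(1))\frac{(\log N)^d}{d!}$$
linear conditions on $a$. For large $N$, the total number of conditions over all centers is less than $n$. Choose a unit vector $a$ satisfying them all.

Let $x\in B$, and let $x_0$ be a center with $|x-x_0|\le\ell$. For complex $z$ with $|z-x_0|\le3\ell$, Lemma 3 and $g(x_0)=0$ give
$$|g(z)|\le|g(z)-g(x)|+|g(x_0)-g(x)|\le2\sqrt{v(x)}\,e^{8\ell^2/\Delta}=2\sqrt{Nv(x)} .$$
The Schwarz lemma on the complex line through $x_0$ and $x$ then gives $|g(x)|\le2\cdot3^{-k}\sqrt{Nv(x)}$. Therefore
$$\lambda\le\int_Bg^2\,\frac{N\phi}{v}\,dx\le4N^29^{-k}\le4N^{2-\log9}.$$
Since $\log9>2$, we get $n\lambda\to0$. Lemma 2 completes the proof. □

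## 7. Concluding remarks

Two constants remain undetermined. If the basis must be orthonormal under the law of $S_1$, our results place the best exponent between $c^*_\rho$ and $\operatorname{arccosh}\rho$. These agree to first order as $\rho\downarrow1$ but are not equal. In dimension $d\ge2$ we have only the order of the threshold, because the proof of Lemma 4 depends on potential theory in one complex variable.

The lower bounds concern uniform estimation of the coefficients, with the continuation value normalized as in [9]. They do not prevent the price of a particular option from converging with a much larger basis. They also assume that paths are sampled from the law of the model and that the regression uses information available at the earlier date. Changing the sampling law, or regressing on the later state as in [10], leads outside this framework.
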